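# Exact Robust Instability Analysis for Heterogeneous Cyclic Networks under a Single Roll-Off Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robust instability radius of a ring of stable scalar agents, each with its own multiplicative dynamic perturbation. The best existing exact result requires identical rational agents that satisfy five shape conditions. We allow unequal agents and time delays. For negative feedback rings with static loop gain above one, whose zeros in the closed right half plane are all real and positive, we derive a lower bound from the Bode plot of the loop. If the bound is positive and is not attained at zero frequency, one inequality on the gain slope makes it exact. For all-pole agents, a non-strict form of this inequality at one frequency is also necessary. For identical agents with a single nondegenerate gain peak, possibly resonant, we show that the known small-gain bound is exact near the onset of instability, uniformly in the ring size. Finally, for linearized delay-free gene rings with unequal rate constants, our formula holds for all parameter values if and only if there are at most seven genes. For first-order agents the threshold is eight.

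## I. Introduction

Genetic ring oscillators such as the repressilator [1], [2] rely on an unstable equilibrium. Their models are approximate, so one wants to know how much unmodeled dynamics the instability can tolerate. The robust instability radius (RIR) measures this. It is the infimum of the norms of the stable perturbations that stabilize the system. Computing it is a strong stabilization problem [3] with a norm objective, and in a network the stabilizer must also be diagonal.

For a single perturbation, exact values were obtained in [4], [5] from first-order all-pass functions and a phase change rate (PCR) inequality. Rings of identical first-order agents were treated in [6], and bounds for general networks were given in [7]. The effects of delays, parametric uncertainty and unequal degradation rates on instability were examined in [9], [10].

The closest work is that of Hara, Hori, Iwasaki, Kao and Khong [8]. Their main result, Theorem 3, equates the RIR of a ring of identical rational agents with a small-gain bound. It assumes that the inverse agent dynamics has monotone gain, monotone phase, a convex Nyquist region and a convex squared gain, and that it satisfies a PCR inequality. Their proof decomposes the ring into modes, which requires identical agents.

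We work instead with the loop transfer function. The contributions are the following.

- Theorem 1 gives the exact RIR of negative feedback rings with unequal agents and delays under one roll-off condition, subject to the restrictions listed in the abstract. Theorem 2 shows that two of the five hypotheses of [8] imply this condition. Our formula also corrects [8, Theorem 3], which can fail at high gain.
- Theorem 3 shows that, for all-pole agents with delays, a non-strict form of the condition is necessary at one frequency.
- Theorem 4 removes all five hypotheses for identical agents with a single nondegenerate gain peak. It holds on an interval of coupling gains that does not depend on the ring size.
- Theorem 5 finds the ring sizes for which the formula holds for all first-order agents, and for all second-order agents with real poles and no zeros.

We take three ideas from earlier work: logarithmic averaging of perturbations [8, Proposition 3], first-order all-pass stabilizers [4], [5], and stabilizing all modes by controlling the perturbed gain [8, Proposition 6].

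Section II formulates the problem, and Section III proves the lower bound. Section IV contains the exact analysis. Section V treats resonant agents, and Section VI treats gene rings. Section VII concludes. Technical lemmas are proved in the appendix.

### Notation

ORHP and CRHP denote the open and closed right half planes. $\mathcal{RH}_\infty$ is the set of proper stable real-rational functions, with norm $\|\cdot\|_\infty$. For a function $f$ of frequency, $f'=df/d\omega$ and $\dot f=\omega f'$.

## II. Problem Formulation

### A. Uncertain Cyclic Network

Consider a ring of $n\ge2$ agents with transfer functions $-\mu_ih_i(1+\delta_i)$, where the $\mu_i$ are nonzero reals and $\delta_i\in\mathcal{RH}_\infty$. Put $L:=-\prod_i(-\mu_ih_i)$. The ring is stable when

$$1+L(s)\prod_{i=1}^n(1+\delta_i(s))\ne0\quad\text{in the CRHP.}\tag{1}$$

The RIR $\rho_*$ is the infimum of $\max_i\|\delta_i\|_\infty$ subject to (1). The following assumption holds throughout.

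**[Assumption 1]:** Each $h_i$ is a function in $\mathcal{RH}_\infty$ times a delay $e^{-\tau_is}$ with $\tau_i\ge0$. The rational part of $L$ is strictly proper, and $1+L$ has a zero in the ORHP.

Rouché's theorem and constant perturbations give, respectively, the two bounds

$$0<\rho_*\le1-\|L\|_\infty^{-1/n}.\tag{2}$$

So only perturbations of norm less than one matter.

By *identical agents* we mean the setting of [8]: $h_i=h$ is rational and $\prod_i\mu_i=\mu^n$ with $\mu>0$. Let $\lambda_k=-\mu e^{j2\pi k/n}$ and $g_k=\lambda_kh/(1-\lambda_kh)$. By [8, Theorem 2],

$$\rho_*\ge\varrho_+:=\max\{1/\|g_k\|_\infty:\ g_k\text{ has a pole in the ORHP}\}.\tag{3}$$

Let $g_*$ be the mode with $\lambda_k=\mu$ for even $n$, and with $\lambda_k=\mu e^{j\pi/n}$ for odd $n$. Theorem 3 of [8] asserts that $\rho_*=\varrho_+=1/\|g_*\|_\infty$ when $\mu h(0)>1$ and its five hypotheses hold.

### B. The Candidate Value

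Define

$$F(\omega):=|L(j\omega)|^{-2/n},\qquad r_0:=1-\sqrt{F(0)}.$$

The next two assumptions are used only where stated.

**[Assumption 2]:** $L(0)>1$, and $L$ has no zeros on the imaginary axis.

**[Assumption 3]:** Every ORHP zero of $L$ is real.

Under Assumption 2, let $\theta(\omega)=-\angle L(j\omega)$ be the continuous phase lag with $\theta(0)=0$. The gain and phase slopes per agent are

$$\sigma:=\dot F/(2F),\qquad\beta:=\dot\theta/n.$$

Let $\eta(\omega)$ be the point of $[0,\pi/2]$ nearest to $(\theta(\omega)-\pi)/n$. Our candidate for the RIR is

$$\varrho:=\min_{\omega\ge0}d(\omega),\qquad d(\omega):=\bigl|1-\sqrt{F(\omega)}\,e^{j\eta(\omega)}\bigr|.\tag{4}$$

The minimum exists because $F\to\infty$, and $\varrho\le d(0)=r_0<1$. When $d(\omega)<1$, it is the size of the smallest perturbation that makes $\omega$ a gain crossover frequency with lag at most $\pi$. Unlike (3), formula (4) does not reduce the phase modulo $2\pi$.

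## III. Cyclic Network: Preliminaries

### A. Three Lemmas

The first lemma is the averaging step of [8], which does not depend on the nominal agents.

**Lemma 1.** Let $\|\delta_i\|_\infty<1$ for all $i$, and put $\bar\delta:=\exp\bigl(\frac1n\sum_i\log(1+\delta_i)\bigr)-1$. Then $\bar\delta$ is analytic in the CRHP, is real on the real axis, and satisfies

$$(1+\bar\delta)^n=\prod_i(1+\delta_i),\qquad|\bar\delta(s)|\le\max_i|\delta_i(s)|.$$

**Lemma 2.** Let $0<r<1$, $a>0$ and

$$\delta(s)=r\,\frac{s-a}{s+a},\qquad1+\delta(j\omega)=\sqrt{K(\omega)}\,e^{j\chi(\omega)}.\tag{5}$$

Then $K=(1-r)^2+4r\omega^2/(\omega^2+a^2)$. For $\omega>0$ we have $0<\chi<\pi/2$ and

$$\frac{\dot K}{2K}=\frac{\sin^2\chi}{r},\qquad\Bigl|\frac{\dot K}{2K}+j\dot\chi\Bigr|=\sin\chi,\qquad|\dot\chi|\le\frac12.$$

Under Assumption 2, and for a common perturbation $\delta_i=\delta$ with $\|\delta\|_\infty<1$, write

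$$L(j\omega)(1+\delta(j\omega))^n=e^{-x(\omega)-jy(\omega)},\tag{6}$$

where $x$ and $y$ are real and continuous, and $y(0)=0$.

**Lemma 3.** Let $G:\mathbb R\to\mathbb R$ be bounded and continuous, and let it vanish at the odd multiples of $\pi$. Suppose that, for some $\omega_p>0$, the function $x-G(y)$ is negative on $[0,\omega_p)$ and positive on $(\omega_p,\infty)$. If $|y(\omega_p)|<\pi$, the ring is stable. When $G=0$, it suffices that $y(\omega_p)<\pi$.

### B. Lower Bound

**Proposition 1.** Under Assumptions 2 and 3, $\rho_*\ge\varrho$.

*Proof.* Since $\varrho\le r_0$, it suffices to consider stabilizing perturbations of norm less than $r_0$. We show that

$$|\bar\delta(j\omega)|\ge d(\omega)\quad\text{for some }\omega\ge0.\tag{7}$$

Let $s_1$ be the smallest positive zero of $L$, with $s_1=\infty$ if there is none. Let $\Pi$ be the ORHP with the slit $[s_1,\infty)$ removed. On $\Pi$, take the branch of $v=-\log\bigl(L(1+\bar\delta)^n\bigr)$ that is real on $(0,s_1)$.

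We have $v(0)<0$, and $v(s)\to+\infty$ as $s\uparrow s_1$. Hence $0\in v(\Pi)$. By stability, $j\pi\notin v(\Pi)$. So the open set $v(\Pi)$ has a boundary point $jt$ with $0<t\le\pi$.

Choose points of $\Pi$ whose images tend to $jt$. They are bounded because $L$ is strictly proper. They therefore have a limit point $s\in\partial\Pi$, and $L(s)\ne0$.

On either side of the slit, away from the zeros of $L$, $\Im v$ is a multiple of $\pi$. If $s$ were on the slit, we would get $t=\pi$, which violates (1). Thus $s=\pm j\omega$ with $\omega\ge0$, and conjugate symmetry gives

$$|1+\bar\delta(j\omega)|=\sqrt{F(\omega)},\qquad\theta(\omega)-n\angle(1+\bar\delta(j\omega))=\pm t\le\pi.$$

Hence $|\angle(1+\bar\delta(j\omega))|\ge\eta(\omega)$, which gives (7). Lemma 1 completes the proof. ∎

## IV. Cyclic Network: Exact RIR Analysis

### A. Objective and Illustrative Example

We seek conditions for $\rho_*=\varrho$. An example shows why $\varrho_+$ has to be replaced.

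Take $n=2$, $\mu=15$ and $h=(s+1)^{-8}$. By [8, Theorem 4], all hypotheses of [8, Theorem 3] hold. Stability requires $225(1+\delta_1(0))(1+\delta_2(0))<1$. Together with (2), this gives $\rho_*=14/15$.

However, $1/h(j)=16$, so $1/\|g_*\|_\infty\le1/15$. Also $1/h(j\tan\frac\pi8)\approx-1.88$, so $\varrho_+<14/15$. Thus [8, Theorem 3] is false as stated. Its proof uses a restriction on the peak frequencies that appears in [8, Proposition 4] but not in the theorem. The results below need no such restriction.

### B. Roll-Off Condition and Exact RIR

For $0<r<1$, define the crossover band

$$B_r:=\{\omega\ge0:\ |1-\sqrt{F(\omega)}|\le r\}.$$

On $B_r$, define $\chi_r\in[0,\pi/2)$ by $|1-\sqrt Fe^{j\chi_r}|=r$. The roll-off condition is

$$\sigma>\frac{\sin^2\chi_r}{r}=\frac{\bigl(F-(1-r)^2\bigr)\bigl((1+r)^2-F\bigr)}{4rF}\quad\text{on }B_r.\tag{S$_r$}$$

The equality follows from the cosine rule. For given $r$, the condition involves only the gain, and only on $B_r$. Since $\sin\chi_r\le r$, it holds whenever $\sigma>r$ on $B_r$. In Bode terms, this asks the gain to fall faster than $20r$ dB per decade per agent.

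**Proposition 2.** Suppose Assumption 2 holds, $\varrho<r<r_0$, and (S$_r$) holds. Then a common perturbation of the form (5) stabilizes the ring.

*Proof.* Let $\omega_p$ minimize $d$. Then $\omega_p>0$ and $|1-\sqrt{F(\omega_p)}|\le\varrho<r$. By Lemma 2 we can choose $a$ so that $K(\omega_p)=F(\omega_p)$. In (6),

$$x=\tfrac n2\log(F/K),\qquad y=\theta-n\chi.\tag{8}$$

Since $r<r_0$, we have $x(0)<0$. Every zero of $x$ lies in $B_r$. At such a zero $\chi=\chi_r$, so

$$\dot x=n(\sigma-\sin^2\chi_r/r)>0.$$

Therefore $\omega_p$ is the only zero of $x$.

Since $d(\omega_p)<r$, we have $\eta(\omega_p)<\chi(\omega_p)<\pi/2$. It follows that $y(\omega_p)<\pi$. Lemma 3 with $G=0$ applies. ∎

Our main result follows.

**Theorem 1.** Suppose that Assumptions 2 and 3 hold, that $0<\varrho<r_0$, and that (S$_\varrho$) holds. Then

$$\rho_*=\varrho.$$

The inequality $\rho_*\le\varrho$ holds without Assumption 3.

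*Proof.* The band $B_\varrho$ is compact, and $B_r$ decreases to it as $r\downarrow\varrho$. The rational expression in (S$_r$) is continuous in $(r,\omega)$. Hence (S$_r$) holds for all $r$ slightly larger than $\varrho$. Apply Propositions 1 and 2. ∎

**Remark 1.** The condition $0<\varrho<r_0$ is automatic if $F'>0$ on $(0,\infty)$. Near zero frequency, $d=1-\sqrt F$ decreases, so $\varrho<r_0$. Moreover, (S$_r$) holds for all small $r$. If $\varrho$ were zero, Proposition 2 would give $\rho_*=0$, contrary to (2).

### C. A Class with Exact RIR at Every Gain

**Theorem 2.** Suppose $L$ has no zeros on the imaginary axis and

$$\frac{F(\omega)-F(0)}{\omega^2}\ \text{ is nonnegative and nondecreasing on }(0,\infty).\tag{9}$$

1. If $L(0)<0$, then $\rho_*=r_0$.
2. If $L(0)>0$, then $\rho_*\le\varrho$, with equality under Assumption 3.

*Proof.* Since $F$ is analytic and nonconstant, (9) gives

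$$\dot F/2\ge F-F(0)>0\quad\text{for }\omega>0.$$

Hence $|L(0)|=\|L\|_\infty>1$, and (2) reads $\rho_*\le r_0$.

Let $L(0)<0$. For perturbations of norm less than $r_0$, the left side of (1) is negative at $s=0$. It tends to $1$ as $s\to+\infty$, so it has a positive zero. This proves the first claim.

Let $L(0)>0$. Remark 1 gives $0<\varrho<r_0$, so $F(0)<(1-\varrho)^2$. On $B_\varrho$ we have $(1+\varrho)^2-F\le4\varrho$. Therefore

$$\sigma\ge\frac{F-F(0)}F>\frac{F-(1-\varrho)^2}F\ge\frac{\sin^2\chi_\varrho}{\varrho}.$$

Theorem 1 applies. ∎

**Remark 2 (comparison with [8]).** Two hypotheses of [8, Theorem 3] say that $F$ is initially nondecreasing and is convex in $\omega^2$. Together they imply (9). Phase monotonicity, convexity of the Nyquist region and the PCR inequality are therefore not needed.

The value in [8] is recovered as follows. For even $n$, $r_0=1/|g_*(0)|$. For odd $n$, the inequality $\varrho>0$ means that the lag of $\mu h$ at its only crossover exceeds $\pi/n$, so $g_*$ is unstable. Suppose, as in [8, Proposition 4], that $|g_*|$ peaks at some $\omega\ge0$ where the lag of $h$ is less than $\pi$. Then

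$$\rho_*\le\varrho\le d(\omega)\le1/\|g_*\|_\infty\le\varrho_+\le\rho_*.$$

This chain does not use Assumption 3.

**Remark 3.** Condition (9) is unaffected by coupling gains, delays and all-pass factors. It holds whenever $F$ is a polynomial in $\omega^2$ with nonnegative coefficients. This covers the sector class of [8, Theorem 4]. It also covers Butterworth agents of every order, whose poles can be arbitrarily lightly damped.

### D. Necessity at the Critical Frequency

The next result is a ring version of the PCR condition of [5], [8].

**Theorem 3.** Let $L=\kappa e^{-\tau s}/\Phi(s)$, with $\Phi$ a Hurwitz polynomial and $L(0)>1$. Suppose $0<\varrho<r_0$ and $\rho_*=\varrho$. Then, at some minimizer $\omega_p$ of $d$, the following equivalent inequalities hold:

$$|\sigma|\ge\frac{\sin^2\chi_\varrho}{\varrho},\qquad\sigma^2+\beta^2\ge\varrho|\sigma|,\qquad\sqrt{\sigma^2+\beta^2}\ge\sin\eta.\tag{10}$$

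We use the Denjoy–Wolff theorem in the following form [12]. Let $T$ be an analytic self-map, without fixed points, of an open disc centered at zero. Then there are a boundary point $\zeta$ and a number $\alpha\in(0,1]$ such that

$$T(t\zeta)=\zeta\bigl(1-\alpha(1-t)\bigr)+o(1-t)\quad\text{as }t\uparrow1.\tag{11}$$

*Proof.* *Step 1: an inverse map.* Let $\psi=-\frac1n\log L$ be real on the positive axis. In the CRHP, $\Re(d\psi/ds)>0$, so $\psi$ is injective there. Also $\psi(s)\to\infty$ as $s\to\infty$.

Suppose $\psi(j\omega)=jt+\log(1+z)$, with $\omega\in\mathbb R$, $0\le t\le\pi/n$ and $|z|<1$. Since $\theta\ge0$ on $[0,\infty)$, we get

$$|\angle(1+z)|\ge\eta(|\omega|),\qquad\text{and hence}\qquad|z|\ge d(|\omega|).\tag{12}$$

If $t=\pi/n$, equality requires $\omega\ge0$ and $\theta(\omega)\ge\pi$.

By (12), the connected set $\{jt+\log(1+z):0\le t\le\pi/n,\ |z|<\varrho\}$ misses $\psi(j\mathbb R)$. It contains $0$, which lies in $\psi(\mathrm{ORHP})$. So the whole set lies in $\psi(\mathrm{ORHP})$. Define

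$$\Gamma:=e^{\psi-j\pi/n}-1,\qquad S(z):=\psi^{-1}\bigl(j\pi/n+\log(1+z)\bigr).$$

Then $S$ maps the disc $|z|<\varrho$ into the ORHP and is conformal up to the boundary. Moreover $\Gamma(S(z))=z$.

*Step 2: a limiting perturbation.* Take stabilizing perturbations whose norms tend to $\varrho$. Since $L(1+\Gamma)^n=-1$, their averages never equal $\Gamma$. By Montel's theorem, a subsequence of the averages converges in the ORHP to a conjugate-symmetric function $\delta$ with $|\delta|\le\varrho$. Since $\Gamma$ is unbounded, Hurwitz's theorem shows that $\Gamma-\delta$ has no ORHP zeros.

If $\delta$ is one of the constants $\pm\varrho$, let $\zeta$ be that constant. Otherwise $T=\delta\circ S$ is a self-map of the disc without fixed points, and we take $\zeta$ from (11).

In both cases $S(\zeta)$ cannot lie in the ORHP, since $\Gamma-\delta$ would vanish there. So $S(\zeta)=j\omega_p$. By (12), $\omega_p$ is a positive minimizer of $d$, and $1+\zeta=\sqrt Fe^{j\eta}$ there.

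*Step 3: the inequality.* We claim that

$$\Im\zeta\le\omega_p\,|d\Gamma/ds|\quad\text{at }s=j\omega_p.\tag{13}$$

This is trivial in the constant case. Otherwise put $f=\delta/\varrho$. The Schwarz–Pick inequality at the points $s$ and $\bar s$ gives

$$\frac{|1-f(s)^2|}{2|s|}\le\frac{1-|f(s)|^2}{2\Re s}.$$

Set $s=S(t\zeta)$ and let $t\uparrow1$. The image of the circle is tangent to the imaginary axis, so $\Re s\sim(1-t)\varrho/|d\Gamma/ds|$. By (11), the right side tends to $\alpha|d\Gamma/ds|/\varrho$. The left side tends to $\Im\zeta/(\varrho\omega_p)$. This proves (13). Dividing (13) by $\sqrt F$ gives the third inequality in (10).

Finally, $|\Gamma(j\omega)|$ has a local minimum at $\omega_p$. So $\bar\zeta(1+\zeta)(\sigma+j\beta)$ is purely imaginary. The factor $\bar\zeta(1+\zeta)$ has modulus $\varrho\sqrt F$ and imaginary part $-\sqrt F\sin\eta$. Hence

$$\sin\eta=\varrho|\sigma|/\sqrt{\sigma^2+\beta^2}.$$

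Since $\chi_\varrho(\omega_p)=\eta(\omega_p)$, the three inequalities are equivalent. ∎

**Remark 4.** Monotone gain, monotone phase and a convex Nyquist region are not enough for exactness, even with identical agents. Take $n=5$ and $1/h=(s+\epsilon)(s^2+0.6s+1)$. For small $\epsilon>0$ the gain is monotone, and the other two properties hold by [8, Theorem 4].

Put $q(\omega)=e^{-j\pi/5}\bigl(-0.6\omega^2+j\omega(1-\omega^2)\bigr)$. We have $d^2=1-2\sqrt F\cos\eta+F$. So, as $\epsilon\to0$ and $\mu\to\infty$, the minimizers of $d$ tend to the unique maximizer of the concave function $\Re q$ on $[0,\infty)$. This is $\omega\approx0.364$, where $\omega|q'|\approx0.271$ and $\Im q\approx0.302$. The third inequality in (10) fails. Hence $\rho_*>\varrho$ for small $\epsilon$ and large $\mu$.

### E. Frequency-Dependent Weight

The cyclic theory in [8] has no uncertainty weight, although its application uses one. Our proof extends to that case.

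**Proposition 3.** Replace each $\delta_i$ in (1) by $w\delta_i$, where $w\in\mathcal{RH}_\infty$, $\|w\|_\infty\le1$, and $w(j\omega)\ne0$ for $\omega>0$. Let Assumptions 2 and 3 hold, and let $\varrho_w:=\inf_{\omega>0}d(\omega)/|w(j\omega)|$ lie in $(0,r_0)$. Writing $w$ for $w(j\omega)$, suppose that

$$\sigma>\Re\Bigl[\frac z{1+z}\Bigl(\frac{\dot w}{w}-j\,|\sin\angle(z/w)|\Bigr)\Bigr]\tag{14}$$

whenever $|z|=\varrho_w|w|$ and $|1+z|^2=F(\omega)$. Then $\rho_*=\varrho_w$.

*Proof.* The lower bound follows from (7) and Lemma 1, applied to the functions $w\delta_i$.

For the upper bound, let $\omega_p>0$ attain $\varrho_w$, and take $r$ slightly larger than $\varrho_w$. By compactness, (14) persists with $r$ in place of $\varrho_w$. Choose $\delta=\pm r(s-a)/(s+a)$, or $\delta=\pm r$, so that $z=w\delta$ satisfies $|1+z|^2=F$ and $\Im z>0$ at $\omega_p$.

For such $\delta$ we have $\dot\delta/\delta=-j|\sin\angle\delta|$. So the right side of (14) is the slope of $\log|1+w\delta|$ against $\log\omega$. The proof of Proposition 2 now applies to $w\delta$. ∎

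For $w=1$, condition (14) reduces to (S$_\varrho$). By continuity, the hypotheses of Theorem 1 therefore imply those of Proposition 3 for the weight $s/(s+\xi)$ of [8], once $\xi>0$ is small enough.

## V. Resonant Agents

When the gain peaks at a nonzero frequency, the critical mode can lie on either side of the peak, depending on $n$. A second-order all-pass perturbation handles both sides at once. Assumptions 2 and 3 are not used in this section.

We say that $h$ has a *single nondegenerate gain peak* if both of the following hold:

- $|h(j\omega)|$ attains its maximum over $[0,\infty)$ at only one frequency $\omega_0$, with nonzero second derivative there.
- If $\omega_0>0$, then $h(j\omega_0)$ is not real.

**Theorem 4.** Let $h\in\mathcal{RH}_\infty$ be strictly proper with a single nondegenerate gain peak. Then there is $\mu_0>1/\|h\|_\infty$, depending only on $h$, with the following property. For every $n\ge2$ and $\mu\le\mu_0$, if the ring of identical agents $h$ is unstable, then $\rho_*=\varrho_+$.

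For each fixed $\mu>1/\|h\|_\infty$, all sufficiently large rings are unstable, so the statement is not vacuous. It applies, for example, to $h=1/(s^2+2\zeta s+1)$ for every $0<\zeta<1/\sqrt2$. These agents are excluded in [8].

*Proof.* Put

$$\epsilon=1-\frac1{\mu\|h\|_\infty},\qquad\varphi_0=\frac{\|h\|_\infty}{h},\qquad\varphi=(1-\epsilon)\varphi_0,\qquad\ell_k=\frac{\lambda_k}{\mu}.$$

Then $1/\|g_k\|_\infty$ is the distance from the unimodular number $\ell_k$ to the curve $\varphi(j\mathbb R)$. By (2) and (3), $\varrho_+\le\rho_*\le\epsilon$. It suffices to find a stabilizer of norm $r$ for each $r\in(\varrho_+,\epsilon)$. Below, $\epsilon$ is small, and all constants depend only on $h$.

In the CRHP, $|\varphi_0|$ attains its minimum at $j\omega_0$. By Hopf's boundary lemma, $(d\varphi_0/ds)/\varphi_0$ is real and positive there. Let $\nu(\omega)$ be the unit number in the direction of $(d\varphi_0/ds)(j\omega)$. It is normal to the curve and points toward the image of the ORHP.

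Fix a compact interval $I$ centered at $\omega_0$, with $0\notin I$ if $\omega_0>0$. Take it so short that on $I$:

- $|\varphi_0|^2$ has positive second derivative;
- $\angle\varphi_0$ has positive derivative;
- the directions of $\varphi_0$ and $\nu$ are within $\pi/8$ of that of $\varphi_0(j\omega_0)$.

*Step 1: interpolation.* Let $\Lambda(\omega)=\varphi(j\omega)+r\nu(\omega)$. The function $|\Lambda|^2$ is strictly convex on $I$ and exceeds one at its endpoints. Also $|\Lambda(\omega_0)|=1-\epsilon+r<1$. So $|\Lambda|=1$ at exactly two points $\omega_1<\omega_0<\omega_2$ of $I$.

At $\omega_i$, put $z_i=\varphi/\Lambda-1=-r\nu/\Lambda$. Then $|z_i|=r$, $\Re z_i<0$ and $\Im z_i=r\Im(\varphi\bar\nu)$. The quantity $\Im(\varphi\bar\nu)$ is a bounded positive multiple of $(|\varphi|^2)'$. Hence

$$z_i=r\,\frac{jX_i-1}{jX_i+1},\qquad X_1<0<X_2,\qquad|X_i|\le C(\omega_2-\omega_1).$$

If $\omega_0>0$, set

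$$b_1=\frac{\omega_2X_2-\omega_1X_1}{\omega_2^2-\omega_1^2},\qquad b_2=\omega_1(b_1\omega_1-X_1).$$

Both numbers are positive and uniformly bounded. If $\omega_0=0$, then $\omega_1=-\omega_2$ and $X_1=-X_2$, and we set $b_1=X_2/\omega_2$ and $b_2=0$. In both cases,

$$\delta=r\,\frac{Z-1}{Z+1},\qquad Z=b_1s+\frac{b_2}s,$$

is stable, has norm $r$, and satisfies $\delta(j\omega_i)=z_i$. On $I$, the function $\delta(j\omega)$ and its first two derivatives are $O(\epsilon)$.

*Step 2: the stabilized modes.* Let $\varphi^\dagger=\varphi/(1+\delta)$. On $I$, its squared modulus is strictly convex and its phase increases. Outside $I\cup(-I)$, its modulus exceeds one. Also $\varphi^\dagger(j\omega_i)=\Lambda(\omega_i)$.

Let $E$ be the short closed arc of the unit circle from $\Lambda(\omega_1)$ to $\Lambda(\omega_2)$, and let $E^*$ be its complex conjugate. Whenever $|\varphi^\dagger(j\omega)|\le1$, the direction of $\varphi^\dagger(j\omega)$ lies in $E\cup E^*$. So if $\ell_k\notin E\cup E^*$, the Nyquist plot of the stable function $\ell_k/\varphi^\dagger$ misses $[1,\infty)$. The $k$th mode is then stable.

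*Step 3: no mode lies on the arcs.* For $\omega\in[\omega_1,\omega_2]$, the modulus of $\varphi(j\omega)+t\nu(\omega)$ increases in $t\ge0$ at rate at least $1/2$. It therefore equals one at a unique $t=t(\omega)\in[r,2\epsilon]$. By continuity, the points so obtained cover $E$.

As $\epsilon\to0$, both $\omega_i$ tend to $\omega_0$. The curve $\varphi_0(j\mathbb R)$ passes through $\varphi_0(j\omega_0)$ only once, by the hypothesis on the peak. Near this point, $\varphi(j\mathbb R)$ is thus a single regular arc with uniformly bounded curvature.

It follows that $\varphi(j\omega)+t(\omega)\nu(\omega)$ lies in $\varphi(\mathrm{ORHP})$, at distance exactly $t(\omega)\ge r$ from the whole curve. If some $\ell_k$ belonged to $E$, we would get $\varrho_+\ge r$, a contradiction. The same holds for $E^*$ by symmetry. ∎

## VI. A Biological Application

Consider a ring of $n$ genes with an odd number of repressive links, linearized at a fixed equilibrium. In the mRNA–protein model of [2], [8], each agent has two negative real poles, given by its degradation rates. In the protein-only model it has one. We allow all rates to differ. Then

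$$L(s)=\frac{\kappa}{\prod_{i=1}^N(s+a_i)},\qquad\kappa>0,\quad a_i>0,\tag{15}$$

with $N=2n$ or $N=n$.

**Theorem 5.** Consider the unstable rings of the form (15).

1. For $N=2n$, the equality $\rho_*=\varrho$ holds for all of them if and only if $n\le7$.
2. For $N=n$, it holds for all of them if and only if $n\le8$.

Thus (4) gives the exact RIR of every unstable three-, five- and seven-gene repressilator of the form (15). For identical agents, Theorem 2 gives exactness for every $n$. The failures in larger rings are therefore caused by heterogeneity.

The proof uses four elementary bounds.

**Lemma 4.** For $0\le t\le\pi/2$,

$$\sin^2t\ge0.725t-0.14,\qquad\sin t\le0.725t+0.14,$$

$$\frac{\sin t\,(3\sin t+\cos t)}{\sqrt{10}}\ge0.62t-0.026,\qquad\sin t\le0.62t+0.226.$$

### A. Proof of Exactness

Put $t_i=\arctan(\omega/a_i)$. Then

$$\theta=\sum_it_i,\qquad n\sigma=\sum_i\sin^2t_i,\qquad n\beta=\sum_i\sin t_i\cos t_i.\tag{16}$$

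Assumptions 2 and 3 hold, and $0<\varrho<r_0$ by Remark 1. In view of Proposition 1, only $\rho_*\le\varrho$ needs proof.

Let $\omega_p$ minimize $d$. Where $\theta\le\pi$, we have $(d^2)'=2(\sqrt F-1)(\sqrt F)'$. For $\omega>0$ this vanishes only if $d=0$. Hence $\theta(\omega_p)>\pi$.

Take (5) with $r=\varrho$ and $K(\omega_p)=F(\omega_p)$. In (8) we then have $x(0)<0$, $x(\omega_p)=0$ and $y(\omega_p)=\pi$. At any zero of $x$, the inequality $d\ge\varrho$ forces $\eta\ge\chi>0$. Therefore

$$x(\omega)=0\ \Longrightarrow\ y(\omega)\ge\pi.\tag{17}$$

Lemmas 2 and 4, combined with (16), give

$$\dot x\ge0.725y-0.14(N+n),\qquad\dot y\le\frac{N+n}2,\tag{18}$$

$$\frac{3\dot x+\dot y}{\sqrt{10}}\ge0.62y-0.026N-0.226n.\tag{19}$$

If $N=n\le8$, then $\dot x>0$ whenever $y\ge\pi$, because $0.725\pi>2.24$. In this case take $G=0$.

If $N=2n$ and $n\le7$, then (18), (19) and $0.62\pi>1.946$ give

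$$\dot x+\tfrac13\dot y>0\ \ (y\ge\pi),\qquad\dot x>0\ \ (y\ge\pi+1),\qquad\dot x-\tfrac19\dot y>0\ \ (y\ge2\pi).$$

In this case let $G$ be the continuous function that vanishes outside $[\pi,2\pi+3]$ and has

- slope $-1/3$ on $[\pi,\pi+1]$,
- slope $0$ on $[\pi+1,2\pi]$,
- slope $1/9$ on $[2\pi,2\pi+3]$.

In both cases, $G$ vanishes at the odd multiples of $\pi$, and $W:=x-G(y)$ is strictly increasing wherever $y>\pi$. By (17), $W$ has no zeros with $y<\pi$.

Consider a zero of $W$ with $y=\pi$. There $\sqrt Fe^{j\eta}=1+\delta(j\omega)$, so this frequency minimizes $d$. The curve $\sqrt Fe^{j\eta}$ is thus tangent to the circle traced by $1+\delta$. Hence $\dot x+j\dot y$ is a real multiple of $\sigma+j\beta$. Since $\sigma,\beta>0$, the inequalities above force $\dot x>0$ and $\dot y>0$. As $G$ is nonincreasing near $\pi$, the function $W$ is strictly increasing near this zero too.

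So $W$ passes from negative to positive at each of its zeros, and $\omega_p$ is the only one.

Now increase $r$ slightly, adjusting $a$ to keep $K(\omega_p)=F(\omega_p)$. The changes in $x,y,\dot x,\dot y$ are uniformly small. Thus $W$ remains strictly increasing near $\omega_p$ and keeps its sign elsewhere. We still have $x(\omega_p)=0$, and now $0<y(\omega_p)<\pi$, so $W(\omega_p)=0$. Lemma 3 gives stability. Letting $r\downarrow\varrho$ proves $\rho_*\le\varrho$. ∎

### B. Proof of Failure in Larger Rings

Let $m=n-2$ and $l=N-m$, and take

$$L=\frac{\kappa}{(s+\epsilon)^m(s+1)^l}.$$

Put $t=\arctan\omega$, $u=\arctan(\omega/\epsilon)$ and $q=\sin t/\sin u$. Then

$$q^2=\sin^2t+\epsilon^2\cos^2t,\qquad q\cos(u-t)=\sin^2t+\epsilon\cos^2t.$$

By (16), uniformly in $\omega>0$,

$$\frac{\sigma^2+\beta^2}{\sigma}=\frac{m^2+l^2q^2+2mlq\cos(u-t)}{n(m+lq^2)}=M(t)+O(\epsilon),\tag{20}$$

where

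$$M(t):=\frac{m^2+l(2m+l)\sin^2t}{n(m+l\sin^2t)}$$

is increasing on $[0,\pi/2]$.

Choose $t_*$ from the table, and put $r_*=\cos\bigl((2\pi-lt_*)/n\bigr)$.

| $n$ | $N$ | $t_*$ | $M(t_*)$ | $r_*$ |
|---|---|---|---|---|
| $8$ | $16$ | $\pi/30$ | $<0.786$ | $>0.793$ |
| $9$ | $9$ | $\pi/12$ | $<0.797$ | $>0.802$ |
| $9$ | $18$ | $\pi/66$ | $<0.785$ | $>0.802$ |
| $\ge10$ | $n$ or $2n$ | $0$ | $1-2/n$ | $>1-2\pi^2/n^2$ |

In every row, $M(t_*)<r_*<\cos(\pi/n)$.

For fixed $\epsilon$, the value $\varrho$ is continuous in $\kappa$, and it tends to zero as $L(0)\downarrow1$. Since $d\ge\max(1-\sqrt F,\sin\eta)$, its lower limit as $\kappa\to\infty$ is at least $\cos(\pi/n)$. So we can choose $\kappa$ with $\varrho=r_*$. The resulting ring is unstable, because $\varrho>0$ forces a lag greater than $\pi$ at its only crossover.

At any minimizer of $d$, we have $\sin\eta\le r_*$. This implies

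$$mu+lt\le m\pi/2+lt_*.$$

As $\epsilon\to0$, we have $u\to\pi/2$ uniformly for $t$ bounded away from zero. Hence $t\le t_*+o(1)$. For small $\epsilon$, (20) now gives $\sigma^2+\beta^2<\varrho\sigma$ at every minimizer. Proposition 1 and Theorem 3 yield $\rho_*>\varrho$. ∎

## VII. Conclusion

Under Assumptions 1–3 and the condition $0<\varrho<r_0$, one roll-off inequality determines the RIR of a ring with unequal agents and delays. This weakens the hypotheses of [8, Theorem 3] and corrects its conclusion at high gain. We also obtained exact values for resonant rings near the onset of instability, and sharp size thresholds for heterogeneous gene rings.

Two questions remain open here. Our sufficient condition concerns a band of frequencies while our necessary condition concerns one frequency, and we have not closed this gap. When (10) fails at every minimizer, we prove that $\rho_*>\varrho$ but do not determine $\rho_*$.

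## Appendix

### A. Proof of Lemma 1

The map $f(z)=\log(1+z)$ satisfies $\Re(1+zf_{zz}/f_z)=\Re\frac1{1+z}>0$ on the unit disc. It therefore maps each disc $|z|\le r<1$ bijectively onto a convex set [11]. Apply this at each $s$, with $r=\max_i|\delta_i(s)|$. The other claims follow from the definition. ∎

### B. Proof of Lemma 2

With $t=\arctan(\omega/a)$, we have $\delta(j\omega)=-re^{-2jt}$. This gives the formula for $K$, the range of $\chi$, and $\dot\delta=-j\delta\,\Im\delta/r$. Hence

$$\frac{\dot K}{2K}+j\dot\chi=-j\,\frac{\delta}{1+\delta}\,\frac{\Im\delta}{r}.$$

Taking the real part and the modulus, with $\Im\delta=\sqrt K\sin\chi$, gives the two identities.

Finally, $1+\delta$ has one negative zero and one negative pole. So $\dot\chi$ is a difference of two numbers in $[0,1/2]$. ∎

### C. Proof of Lemma 3

For $0\le c\le1$, consider the curves

$$1+e^{-x+cG(y)-jy},\qquad\omega\ge0.$$

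Each is positive at $\omega=0$ and tends to $1$. A zero would require $y$ to be an odd multiple of $\pi$ and $x=0$. Then $x-G(y)=0$, so $\omega=\omega_p$, contrary to $|y(\omega_p)|<\pi$. Hence all these curves have the same total change of argument.

Take $c=1$ and write the curve as $1+\ell$. On $[0,\omega_p)$ we have $|\ell|>1$, so the continuous argument is $-y+\operatorname{Arg}(1+1/\ell)$. At $\omega_p$ this equals $-y/2$, which is the principal argument. For $\omega>\omega_p$ we have $|\ell|<1$, so the argument remains principal and tends to zero. The total change is therefore zero. The argument principle, applied with $c=0$, gives (1).

When $G=0$, the inequality $y(\omega_p)\ge0$ is automatic. Otherwise the Nyquist plot of $L(1+\delta)^n$ would have a positive counterclockwise winding number about a unimodular point near $1$. This is impossible for a function with no CRHP poles. ∎

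### D. Proof of Lemma 4

For $0<c<1$, the maximum of $\sin t-ct$ on $[0,\pi/2]$ is $\sqrt{1-c^2}-c\arccos c$. This is less than $0.138$ for $c=0.725$, and less than $0.2254$ for $c=0.62$.

The function $0.725t-\sin^2t$ has local maxima only at $t=\frac12\arcsin0.725$ and $t=\pi/2$. Both values are less than $0.139$.

With $\gamma=\arctan3$, the left side of the third inequality equals $\frac12\bigl(\sin\gamma+\sin(2t-\gamma)\bigr)$. Subtracting it from $0.62t$ gives a function with local maxima only at $t=\frac12(\gamma-\arccos0.62)$ and $t=\pi/2$. Both values are less than $0.0256$. ∎
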